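# STRONG CONVERGENCE OF THE MIXED MANN–CESÀRO ITERATION: A SHARP INTEGRAL TEST ON THE NUMERICAL RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondo proved weak convergence of the iteration $x_{n+1}=ax_n+bSx_n+\frac cn\sum_{k<n}T^kx_n$ in a real Hilbert space. We ask whether it converges in norm when $S$ and $T$ are linear, or more generally odd, nonexpansive mappings. For constant positive weights, the schemes with two Mann terms or two Cesàro terms always do. The mixed scheme can fail to do so, even for two orthogonal transformations. Let $\psi\ge0$ be continuous and convex on $[0,1]$, with $\psi(0)=0$. For constant positive weights, we prove that the mixed scheme converges strongly for all odd nonexpansive $T$ and all linear nonexpansive $S$ with numerical range in $\{1-\operatorname{Re}\zeta\ge\psi(|\operatorname{Im}\zeta|)\}$ if and only if $\int_0^1\psi(t)t^{-2}dt=\infty$. Under a sector condition, strong convergence extends to nonlinear odd nonexpansive $S$ and to all variable weights admitted by Kondo. In particular, his algorithm for a linear split feasibility problem with an orthogonal transformation converges strongly.

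*2020 Mathematics Subject Classification.* 47H09, 47J26, 47A12.

*Key words and phrases.* Mann iteration, Cesàro mean, odd mapping, numerical range, strong convergence, split feasibility problem.

## 1. INTRODUCTION

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on $C$. It is *odd* if $C=-C$ and $T(-x)=-Tx$. We write $F(T)$ for its fixed point set and
$$M_nx=M_n^Tx=\frac1n\sum_{k=0}^{n-1}T^kx .$$

Kondo's iterative scheme generating method was developed for Cesàro terms in [10] and for Mann–Ishikawa terms in [11]. The two versions were combined in [12], which produces the scheme
$$z_n=\lambda_nx_n+(1-\lambda_n)Tx_n,\qquad x_{n+1}=a_nx_n+b_nSz_n+c_nM_nx_n. \tag{1.1}$$
Here $x_1\in C$, all parameters lie in $[0,1]$, and
$$a_n+b_n+c_n=1,\qquad \liminf_{n\to\infty} a_nb_n>0,\qquad \liminf_{n\to\infty} a_nc_n>0. \tag{1.2}$$
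For nonexpansive mappings, its convergence theorem reads as follows.

**Theorem 1.1** ([12, Corollary 5.3]). *Let $S,T:C\to C$ be nonexpansive with a common fixed point. Assume (1.2) and $\lambda_n\to1$. Then (1.1) converges weakly to a point of $F(S)\cap F(T)$.*

Theorem 6.2 of [12] applies this result to a split feasibility problem in which every operator is linear. Its conclusion is still weak convergence. For general nonexpansive mappings, even Mann's iteration need not converge strongly [9]. For linear or odd mappings, however, each ingredient of (1.1) does.

**Theorem 1.2** ([2, 3, 4]). *Let $T:C\to C$ be odd and nonexpansive. Then $\{M_nx\}$ converges strongly for every $x\in C$. The sequence $x_{n+1}=\mu_nx_n+(1-\mu_n)Tx_n$ converges strongly if $\mu_n\equiv\mu\in(0,1)$. If $T$ is linear on $H$, it suffices that $\mu_n\in[0,1]$ and $\sum_n\mu_n(1-\mu_n)=\infty$.*

Does strong convergence survive when the two ingredients are combined? The question already arises for
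$$x_{n+1}=ax_n+bSx_n+cM_nx_n,\qquad a,b,c>0,\quad a+b+c=1. \tag{1.3}$$
The theorem of Baillon, Bruck, and Reich [3] concerns powers of one mapping, and its recent linear extension by Bartz, Bauschke, and Gao [4] uses commutativity. Neither applies to (1.3). We obtain the following answers.

- For odd nonexpansive $S,T$, the scheme (1.3) converges strongly if $S$ is also replaced by its Cesàro mean (Theorem 4.3). By Theorem 1.2, the same holds if $M_n$ is replaced by $T$. Yet (1.3) itself fails to converge strongly for some orthogonal $S,T$ (Theorem 5.1).
- For linear nonexpansive $S$ and odd nonexpansive $T$, an integral test determines exactly which convex constraints $1-\operatorname{Re}\zeta\ge\psi(|\operatorname{Im}\zeta|)$ on the numerical range of $S$ guarantee strong convergence of (1.3) (Corollary 5.1).
- For odd nonexpansive $S,T$ with $S$ sectorial, (1.1) converges strongly under (1.2) alone (Theorem 4.1). This upgrades Theorem 6.2 of [12] to strong convergence and removes its hypothesis $\lambda_n\to1$ (Theorem 6.1).

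Our convergence proof adapts the classical study of $\langle x_n,x_{n+k}\rangle$ for odd mappings [2, 3, 5, 16]. The new ingredients are an inequality comparing Cesàro means of different lengths, a time variable of order $n^2$, and an average over shifts in that variable. The counterexample follows a curve of translated Gaussians. Bauschke and Tung [6] used such a curve to construct a nonlinear counterexample, whereas we make it solve a linear equation $u'=i(X+tY)u$. Monotone evolution equations with two such time scales were studied by Attouch and Czarnecki [1].

Related phenomena are known for products of orthogonal projections. Quasi-periodic products converge strongly [15], numerical ranges are an established tool in the periodic case [8], and suitably ordered products of three projections fail to converge strongly [13]. In (1.3) there is no order to choose, since both operators enter every step with fixed weights.

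Section 2 contains a convergence criterion, and Section 3 contains the inequalities for odd mappings. The convergence theorems are proved in Section 4 and the counterexample in Section 5. Section 6 treats split feasibility, and Section 7 lists the remaining questions.

## 2. PRELIMINARIES

We write $\alpha\lesssim\beta$ if $\alpha\le K\beta$ for a positive constant $K$ that depends only on the fixed data, and not on running indices or parameters. We write $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. For $a,b,c\ge0$ with sum $1$, we have the standard inequality
$$\|ax+by+cz\|^2\le a\|x\|^2+b\|y\|^2+c\|z\|^2-ab\|x-y\|^2-ac\|x-z\|^2. \tag{2.1}$$

The *numerical range* of a bounded linear operator $S$ on $H$ is that of its complexification:
$$W(S)=\big\{\langle Sx,x\rangle+\langle Sy,y\rangle+i(\langle Sy,x\rangle-\langle Sx,y\rangle):\|x\|^2+\|y\|^2=1\big\}.$$
A *gauge* is a continuous convex function $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=0$. Both $\psi(t)$ and $\psi(t)/t$ are then nondecreasing. The set
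$$\Gamma_\psi=\{\zeta\in\mathbb C:|\zeta|\le1,\ 1-\operatorname{Re}\zeta\ge\psi(|\operatorname{Im}\zeta|)\}$$
is closed, convex, and invariant under conjugation. Our integral test is
$$\int_0^1\frac{\psi(t)}{t^2}\,dt=\infty. \tag{2.2}$$
When it holds, $\psi>0$ on $(0,1]$, and we put $\kappa(\varepsilon)=\varepsilon/\psi(\varepsilon)$.

**Lemma 2.1.** *Let $\psi$ be a gauge satisfying (2.2), and let $\{x_n\}_{n\ge n_0}\subset H$ be such that $\|x_n\|$ converges. Let $\tau_n\asymp n$ and $v_n=(x_n-x_{n+1})/\tau_n$. Suppose that $d_n\ge0$, $\sum d_n<\infty$, $\|x_n-x_{n+1}\|^2\lesssim d_n$, and*
$$-\langle v_n,x_m\rangle-\langle x_n,v_m\rangle\lesssim\frac{d_n+d_m}{n}+\frac{(m-n-1)^+}{nm}\sqrt{(\kappa(\varepsilon)d_n+\varepsilon)(\kappa(\varepsilon)d_m+\varepsilon)} \tag{2.3}$$
*uniformly in $m\ge n\ge n_0$ and $\varepsilon\in(0,1]$. Then $\{x_n\}$ converges strongly.*

If (2.3) holds without its last term, the lemma applies with $\psi(t)=t$.

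*Proof.* **Step 1: change of time.** Let $r=\lim\|x_n\|$, $s_{n_0}=1$, and $s_{n+1}=s_n+\tau_n$. For $s\in[s_n,s_{n+1})$ we have $\sqrt s\asymp n$, and we define
$$x(s)=x_n-(s-s_n)v_n,\qquad f(s)=d_n,\qquad e(s)=\kappa(\varepsilon)f(s)+\varepsilon .$$
Then $\int_1^\infty f(s)s^{-1/2}ds<\infty$. The curve $x(\cdot)$ is continuous and piecewise affine. As $s\to\infty$, we have $\|x(s)\|\to r$, and $x(s+h)-x(s)\to0$ for each fixed $h>0$.

Put $t=s+h$, and suppose that $s\in(s_n,s_{n+1})$ and $t\in(s_m,s_{m+1})$. Then
$$\frac{d}{ds}\langle x(s),x(s+h)\rangle=-\langle v_n,x(t)\rangle-\langle x(s),v_m\rangle .$$
Replacing $x(s),x(t)$ by $x_n,x_m$ on the right causes an error $\lesssim\sqrt{d_nd_m}/n$. Moreover, $h\ge\sum_{n<k<m}\tau_k\gtrsim m(m-n-1)^+$. Hence (2.3) gives
$$\frac{d}{ds}\langle x(s),x(s+h)\rangle\lesssim\Phi(s,h):=\frac{f(s)+f(t)}{\sqrt s}+\frac{h}{t\sqrt s}\sqrt{e(s)e(t)} .$$

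Fix $\delta\in(0,1)$. Choose $p\ge1$ such that $\int_p^\infty f(s)s^{-1/2}ds\le\delta$ and $\|x(s)\|^2\le r^2+\delta$ for $s\ge p$. Put $J(h)=\int_p^\infty\Phi(s,h)\,ds$. Since $\langle x(s),x(s+h)\rangle\to r^2$, integration from $s$ to infinity yields
$$\|x(s)-x(s+h)\|^2\lesssim\delta+J(h)\qquad(s\ge p). \tag{2.4}$$

**Step 2: averaging over $h$.** Let $\ell\ge1$, and define
$$\varphi(u)=\min\{u^{1/4},u^{-1}\},\qquad G(\ell)=\int_1^\infty\frac{f(s)}{\sqrt s}\,\varphi(s/\ell)\,ds .$$
We claim that
$$\frac1\ell\int_\ell^{2\ell}J(h)\,dh\lesssim\delta+\kappa(\varepsilon)G(\ell)+\varepsilon\sqrt\ell . \tag{2.5}$$
For $0<\theta<1$ and $t>0$,
$$\frac1\ell\int_{[t-2\ell,\,t-\ell]\cap(0,\infty)}s^{-\theta}ds\le\frac{4}{1-\theta}\,t^{-\theta}. \tag{2.6}$$
Indeed, if $t\ge4\ell$, then $s\ge t/2$ on the domain of integration. Otherwise, enlarge the domain to $(0,t)$.

By Tonelli's theorem and (2.6) with $\theta=1/2$, the first term of $\Phi$ contributes at most $9\delta$ to the average. For the second term, use $\sqrt{e(s)e(t)}\le(s/t)^{1/4}e(s)+(t/s)^{1/4}e(t)$. For $\ell\le h\le2\ell$, this gives
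$$\frac{h}{t\sqrt s}\sqrt{e(s)e(t)}\le2\,\frac{e(s)}{\sqrt s}\,\varphi(s/\ell)+\frac{2\ell\, e(t)}{t^{3/4}s^{3/4}} .$$
In the last summand, fix $t\ge\ell$ and apply (2.6) with $\theta=3/4$. The result is at most $32\ell t^{-3/2}e(t)=32\,e(t)t^{-1/2}\varphi(t/\ell)$. Thus the second term of $\Phi$ contributes at most
$$34\int_1^\infty\frac{e(s)}{\sqrt s}\,\varphi(s/\ell)\,ds .$$
Since $\int_0^\infty\varphi(u)u^{-1/2}du<\infty$, we obtain (2.5).

**Step 3: choice of scales.** Take $\varepsilon=\delta/\sqrt\ell$. By Tonelli's theorem and (2.2),
$$\int_1^\infty G(\ell)\frac{d\ell}{\ell}\le5\int_1^\infty\frac{f(s)}{\sqrt s}ds<\infty,\qquad \int_1^\infty\frac{d\ell}{\ell\,\kappa(\delta/\sqrt\ell)}=2\int_0^\delta\frac{\psi(\varepsilon)}{\varepsilon^2}d\varepsilon=\infty .$$
Therefore $\kappa(\delta/\sqrt\ell)G(\ell)\le\delta$ for arbitrarily large $\ell$. By (2.4) and (2.5), there are $h_k\to\infty$ such that
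$$\sup_{s\ge p}\|x(s)-x(s+h_k)\|^2\lesssim\delta .$$
For fixed $s,s'\ge p$, we have $x(s+h_k)-x(s'+h_k)\to0$. It follows that $\|x(s)-x(s')\|\lesssim\sqrt\delta$. The implied constant does not depend on $\delta$ or $p$, so $\{x_n\}$ is a Cauchy sequence. $\square$

## 3. ODD NONEXPANSIVE MAPPINGS

In this section, $S,T:C\to C$ are odd and nonexpansive. They fix $0$ and hence do not increase norms. For $n\ge2$ and $x\in C$, define
$$D_nx=\frac{2}{n-1}(x-M_nx),\qquad E_n(x)=\langle x-M_nx,x\rangle .$$
Note that $D_2=I-T$. With $u_i=x-T^ix$ and $\alpha_i=\|x\|^2-\|T^ix\|^2\ge0$, we have
$$2E_n(x)=\|x\|^2-\|M_nx\|^2+\|x-M_nx\|^2=\frac1n\sum_{i=0}^{n-1}(\alpha_i+\|u_i\|^2). \tag{3.1}$$

**Lemma 3.1.** *For $x\in C$ and $n\ge2$, we have $\|x-Tx\|^2\le4E_2(x)\le16E_n(x)$.*

*Proof.* By (3.1), $4E_2(x)=\alpha_1+\|u_1\|^2$. For $i\ge1$, we have $\alpha_1\le\alpha_i$ and
$$\|u_1\|\le\|u_i\|+\|T^ix-Tx\|\le\|u_i\|+\|u_{i-1}\|.$$
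Thus $4E_2(x)\le\alpha_i+2\|u_i\|^2+2\|u_{i-1}\|^2$. Summing over $1\le i<n$ gives $4(n-1)E_2(x)\le8nE_n(x)$. $\square$

The next lemma compares means of different lengths, with no restriction on the ratio of the lengths.

**Lemma 3.2.** *For $x,y\in C$ and $n,m\ge2$,*
$$-\langle D_nx,y\rangle-\langle x,D_my\rangle\le\frac{8}{\min\{n,m\}-1}\big(E_n(x)+E_m(y)\big).$$

*Proof.* By symmetry, assume $n\le m$. Put $w_j=y-T^jy$ and $\beta_j=\|y\|^2-\|T^jy\|^2$. Since $T$ is odd and nonexpansive, $\|T^{i+1}x+T^{j+1}y\|\le\|T^ix+T^jy\|$. Squaring and expanding gives
$$\begin{aligned}-\langle u_{i+1}-u_i,y\rangle-\langle x,w_{j+1}-w_j\rangle\le{}&\tfrac12(\alpha_{i+1}-\alpha_i)+\tfrac12(\beta_{j+1}-\beta_j)\\&-\langle u_{i+1},w_{j+1}\rangle+\langle u_i,w_j\rangle .\end{aligned}\tag{3.2}$$
Consider the probability vectors
$$p_i=\frac{2(n-1-i)}{n(n-1)}\quad(0\le i<n),\qquad p'_j=\frac{2(m-1-j)}{m(m-1)}\quad(0\le j<m).$$
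For any scalar or vector sequence with $\xi_0=0$,
$$\sum_{i<n}p_i(\xi_{i+1}-\xi_i)=\frac{2}{n(n-1)}\sum_{i<n}\xi_i.$$
For $\xi_i=u_i$, the right-hand side is $D_nx$. Multiply (3.2) by $p_ip'_j$ and sum. As $u_0=w_0=0$ and $p_{n-1}=p'_{m-1}=0$, we obtain
$$-\langle D_nx,y\rangle-\langle x,D_my\rangle\le\frac{\sum_{i<n}\alpha_i}{n(n-1)}+\frac{\sum_{j<m}\beta_j}{m(m-1)}-\sum_{i=1}^{n-1}\sum_{j=1}^{m-1}\pi_{ij}\langle u_i,w_j\rangle,$$
where $\pi_{ij}=p_{i-1}p'_{j-1}-p_ip'_j$. Since $p_i\le2/n$ and $p'_j\le2/m$,
$$0\le\pi_{ij}=(p_{i-1}-p_i)p'_{j-1}+p_i(p'_{j-1}-p'_j)\le\frac{8}{nm(n-1)} .$$
The double sum therefore has absolute value at most
$$\frac4{n-1}\Big(\frac1n\sum_{i<n}\|u_i\|^2+\frac1m\sum_{j<m}\|w_j\|^2\Big).$$
The assertion follows from (3.1). $\square$

For the mapping $S$, write $B=I-S$ and
$$q(x)=\langle Bx,x\rangle=\tfrac12\big(\|x\|^2-\|Sx\|^2+\|Bx\|^2\big)\ge0. \tag{3.3}$$
Since $B$ is monotone and odd, $\langle Bx+By,x+y\rangle\ge0$. Equivalently,
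$$-\langle x,By\rangle\le\langle Bx,y\rangle+q(x)+q(y). \tag{3.4}$$
We call $S$ *sectorial* if there is $K>0$ such that
$$|\langle Bx,y\rangle|\le K\big(q(x)+q(y)\big)\qquad(x,y\in C). \tag{3.5}$$
Every self-adjoint linear nonexpansive $S$ is sectorial, by the Cauchy–Schwarz inequality for the positive operator $B$. Nonlinear examples appear in Section 6. A condition on the numerical range gives the following substitute for (3.5).

**Lemma 3.3.** *Let $S$ be linear and nonexpansive on $H$, with $W(S)\subset\Gamma_\psi$ for a gauge satisfying (2.2). For $\varepsilon\in(0,1]$, put $q_\varepsilon(x)=\kappa(\varepsilon)q(x)+\varepsilon\|x\|^2$. Then*
$$|\langle Bx,y\rangle|\le(1+\psi(1))\sqrt{q_\varepsilon(x)q_\varepsilon(y)}\qquad(x,y\in H).$$

*Proof.* Let $\omega(x,y)=\langle Bx,y\rangle-\langle By,x\rangle$. If $\|x\|^2+\|y\|^2=1$, the hypothesis gives $\psi(|\omega(x,y)|)\le q(x)+q(y)$. Since $\psi(t)/t$ is nondecreasing, $t\le\varepsilon+\kappa(\varepsilon)\psi(t)$ on $[0,1]$. Hence
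$$|\omega(x,y)|\le q_\varepsilon(x)+q_\varepsilon(y),$$
and by homogeneity this holds for all $x,y$. Replacing $(x,y)$ by $(\rho x,y/\rho)$ and optimizing over $\rho>0$ gives $\frac12|\omega(x,y)|\le\sqrt{q_\varepsilon(x)q_\varepsilon(y)}$.

The symmetric part of the form $\langle Bx,y\rangle$ has absolute value at most $\sqrt{q(x)q(y)}$. Finally, $q\le\psi(1)q_\varepsilon$. Adding the two bounds proves the lemma. $\square$

## 4. MAIN RESULTS

We begin with an estimate that holds for every odd nonexpansive pair. For the scheme (1.1) and all large $n$, define
$$\tau_n=b_n(1-\lambda_n)+\frac{n-1}{2}c_n,\qquad \sigma_n=\frac{b_n}{\tau_n},\qquad v_n=\frac{x_n-x_{n+1}}{\tau_n},$$
$$d_n=\|x_n\|^2-\|x_{n+1}\|^2+n^{-2}.$$
By (1.2), there is $n_0\ge2$ from which $a_nb_n$ and $a_nc_n$ are bounded away from zero. Thus $\tau_n\asymp n$ and $\sigma_n\asymp1/n$ for $n\ge n_0$.

**Lemma 4.1.** *Let $S,T:C\to C$ be odd and nonexpansive, and assume (1.2). Then $\|x_n\|$ is nonincreasing and $\sum d_n<\infty$. For $m\ge n\ge n_0$,*
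$$\|x_n-x_{n+1}\|^2+\|x_n-Tx_n\|^2+\|x_n-z_n\|^2+\|Bz_n\|^2+q(z_n)\lesssim d_n, \tag{4.1}$$
$$-\langle v_n,x_m\rangle-\langle x_n,v_m\rangle\lesssim\frac{d_n+d_m}{n}+|\sigma_n-\sigma_m|\,|\langle Bz_n,z_m\rangle| . \tag{4.2}$$

*Proof.* We have $\|Sz_n\|\le\|z_n\|\le\|x_n\|$ and $\|M_nx_n\|\le\|x_n\|$. Hence $\|x_{n+1}\|\le\|x_n\|$, and $\sum d_n<\infty$. By (2.1) and (3.1),
$$d_n\ge a_nb_n\big(\|x_n\|^2-\|Sz_n\|^2+\|x_n-Sz_n\|^2\big)+2a_nc_nE_n(x_n).$$
Together with (3.1) and Lemma 3.1, this shows that each of
$$\|z_n\|^2-\|Sz_n\|^2,\quad\|x_n-Sz_n\|^2,\quad\|x_n-M_nx_n\|^2,\quad E_n(x_n),\quad E_2(x_n),\quad\|x_n-Tx_n\|^2$$
is $\lesssim d_n$. Since $\|x_n-z_n\|\le\|x_n-Tx_n\|$, the triangle inequality and (3.3) give (4.1).

Put $\theta_n=b_n(1-\lambda_n)/\tau_n$, so that $\theta_n\in[0,1]$ and $\theta_n\lesssim1/n$. From (1.1),
$$v_n=y_n+\sigma_nBz_n,\qquad\text{where}\quad y_n=\theta_nD_2x_n+(1-\theta_n)D_nx_n .$$
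The number $-\langle y_n,x_m\rangle-\langle x_n,y_m\rangle$ is a convex combination of the four numbers $-\langle D_kx_n,x_m\rangle-\langle x_n,D_lx_m\rangle$ with
$$(k,l)=(2,2),\ (2,m),\ (n,2),\ (n,m).$$
Apply Lemma 3.2 to each. The first three have total weight at most $\theta_n+\theta_m\lesssim1/n$, and the constant for the fourth is $8/(n-1)$. Therefore
$$-\langle y_n,x_m\rangle-\langle x_n,y_m\rangle\lesssim(d_n+d_m)/n .$$

It remains to bound $-\sigma_n\langle Bz_n,x_m\rangle-\sigma_m\langle x_n,Bz_m\rangle$. By (4.1), replacing $x_n,x_m$ by $z_n,z_m$ causes an error $\lesssim(d_n+d_m)/n$. By (3.4),
$$-\sigma_n\langle Bz_n,z_m\rangle-\sigma_m\langle z_n,Bz_m\rangle\le(\sigma_m-\sigma_n)\langle Bz_n,z_m\rangle+\sigma_m\big(q(z_n)+q(z_m)\big).$$
Another use of (4.1) gives (4.2). $\square$

**Theorem 4.1.** *Let $C=-C$ be a nonempty, closed, and convex subset of $H$. Let $S,T:C\to C$ be odd and nonexpansive, with $S$ sectorial. Assume (1.2), and let $\{\lambda_n\}\subset[0,1]$ be arbitrary. Then (1.1) converges strongly to a point of $F(S)\cap F(T)$.*

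*Proof.* By (3.5) and (4.1), the last term of (4.2) is $\lesssim(d_n+d_m)/n$. Lemma 2.1 gives strong convergence. The limit is a common fixed point by (4.1) and continuity. $\square$

**Theorem 4.2.** *Let $S$ be linear and nonexpansive on $H$, with $W(S)\subset\Gamma_\psi$ for a gauge satisfying (2.2). Let $T:H\to H$ be odd and nonexpansive. Assume (1.2) and*
$$\frac{c_{n+1}}{b_{n+1}}-\frac{c_n}{b_n}=O(1/n), \tag{4.3}$$
*and let $\{\lambda_n\}\subset[0,1]$ be arbitrary. Then (1.1) converges strongly to a point of $F(S)\cap F(T)$.*

*Proof.* By (1.2) and (4.3), the sequence $1/\sigma_n=1-\lambda_n+(n-1)c_n/(2b_n)$ has bounded increments. Thus, for $m\ge n$,
$$|\sigma_n-\sigma_m|\lesssim\frac{m-n}{nm}\le\frac{(m-n-1)^+}{nm}+\frac1{n^2}.$$
Since $\{z_n\}$ is bounded and $d_n\ge n^{-2}$, (4.1) gives
$$n^{-2}|\langle Bz_n,z_m\rangle|\lesssim n^{-2}\sqrt{d_n}\le d_n/n.$$
By Lemma 3.3 and (4.1), we also have, uniformly in $\varepsilon$,
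$$|\langle Bz_n,z_m\rangle|\lesssim\sqrt{(\kappa(\varepsilon)d_n+\varepsilon)(\kappa(\varepsilon)d_m+\varepsilon)}.$$
Hence (4.2) implies (2.3). Lemma 2.1 and (4.1) complete the proof. $\square$

**Remark 4.1.** Suppose in either theorem that $C$ is a closed subspace and that $S,T$ are linear. A linear nonexpansive operator and its adjoint have the same fixed points. Thus $\langle x_n,p\rangle$ is constant for each $p\in F(S)\cap F(T)$, and the limit is the metric projection $P_{F(S)\cap F(T)}x_1$.

When both mappings enter through their means, no further condition on $S$ is needed.

**Theorem 4.3.** *Let $C=-C$ be a nonempty, closed, and convex subset of $H$, and let $S,T:C\to C$ be odd and nonexpansive. Let $a,b,c>0$ have sum $1$. For every $x_1\in C$, the sequence*
$$x_{n+1}=ax_n+bM_n^Sx_n+cM_n^Tx_n$$
*converges strongly to a point of $F(S)\cap F(T)$.*

*Proof.* We use superscripts to indicate the mapping. By (2.1) and (3.1), for $n\ge2$,
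$$d_n:=\|x_n\|^2-\|x_{n+1}\|^2\ge2abE_n^S(x_n)+2acE_n^T(x_n),$$
and hence $\|x_n-x_{n+1}\|^2\lesssim d_n$. With $\tau_n=(n-1)/2$, we have $v_n=bD_n^Sx_n+cD_n^Tx_n$. Lemma 3.2, applied to $S$ and to $T$, gives (2.3) without its last term. The sequence converges by Lemma 2.1, and its limit is a common fixed point by Lemma 3.1. $\square$

## 5. SHARPNESS OF THE INTEGRAL TEST

For $S\approx I+iX$ and $T=e^{iY}$, one step of (1.3) is formally $I+i(bX+\frac c2nY)$. We first construct a weakly null solution of the corresponding differential equation. We then show that the iteration follows it with summable errors.

**Lemma 5.1.** *Let $b,c>0$. On a separable infinite-dimensional complex Hilbert space, there are self-adjoint operators $X,Y$, possibly unbounded, and a smooth curve $u(t)$, $t>0$, in the domains of $X^2$ and $Y^2$, with the following properties:*

(i) $u'(t)=i\big(bX+\tfrac c2tY\big)u(t)$;

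(ii) $\|u''(t)\|+\|X^2u(t)\|+\|Yu(t)\|\lesssim t^{-2}$ *and* $\|Y^2u(t)\|\lesssim t^{-4}$;

(iii) $\langle u(s),u(t)\rangle=\exp(-\frac14\log^2(s/t))$, *and* $u(t)\rightharpoonup0$ *as* $t\to\infty$.

*Proof.* Let $\mathcal D\subset L^2(\mathbb R;\mathbb C)$ be the span of the functions $\xi^ke^{-\xi^2/2+\beta\xi}$, where $k=0,1,\dots$ and $\beta\in\mathbb R$. This dense subspace is invariant under the operators
$$(V_rf)(\xi)=f(\xi-r),\qquad Lf=-f',$$
$$(Rf)(\xi)=e^{1/2-\xi}f(\xi-1),\qquad(R'f)(\xi)=e^{-1/2-\xi}f(\xi+1).$$
On $\mathcal D$, the operator $L$ is skew-symmetric, and $R'$ is the formal adjoint of $R$. Hence
$$Z_1=LR+R'L\qquad\text{and}\qquad Z_2=-R'LR$$
are skew-symmetric. We also have $LV_r=V_rL$, $RV_r=e^{-r}V_rR$, and $R'V_r=e^{-r}V_rR'$. Consequently,
$$Z_jV_r=e^{-jr}V_rZ_j\qquad(j=1,2). \tag{5.1}$$

Let $g(\xi)=\pi^{-1/4}e^{-\xi^2/2}$ and $u(t)=V_{\log t}\,g$. A Gaussian integral gives the formula in (iii), and translates of $g$ tend weakly to zero. Since $Rg=g$, we have $Ru(t)=u(t)/t$. Therefore
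$$Z_1u+tZ_2u=t^{-1}Lu+R'Lu-R'Lu=u'.$$
By (5.1), $\|Z_j^ku(t)\|=t^{-jk}\|Z_j^kg\|$. Also, $\|u''(t)\|=t^{-2}\|(L^2-L)g\|$.

The symmetric operator $(-iZ_j)\oplus(iZ_j)$ on $\mathcal D\oplus\mathcal D$ has equal deficiency indices, because a change of sign interchanges the two indices. By von Neumann's theorem [14, Section X.1], it has a self-adjoint extension $\widetilde Z_j$ in $L^2\oplus L^2$. Take $X=\widetilde Z_1/b$, $Y=2\widetilde Z_2/c$, and the curve $u(t)\oplus0$. $\square$

**Theorem 5.1.** *Let $a,b,c>0$ have sum $1$, and let $\psi$ be a gauge with $\int_0^1\psi(t)t^{-2}dt<\infty$. On the real space $\ell^2$, there are a normal nonexpansive linear operator $S$ with $W(S)\subset\Gamma_\psi$ and an orthogonal transformation $T$ with the following property. For every $\{\lambda_n\}\subset[0,1]$, there is $x_1$ such that the sequence (1.1) with constant weights $a,b,c$ has no strongly convergent subsequence. Neither does the sequence of averages $\bar x_n=\frac1n\sum_{k=1}^nx_k$.*

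*The operators $S,T$ can be chosen arbitrarily close to $I$ in norm. For $\psi(t)=1-\sqrt{1-t^2}$, both can be chosen orthogonal.*

*Proof.* **Step 1: a summable majorant.** Put $\chi(t)=\max\{\psi(t),1-\sqrt{1-t^2}\}$ on $[0,1]$, and $\chi(t)=\chi(1)$ for $t>1$. Define
$$\gamma_n=\frac1{n^2}\int_{1/n}^\infty\frac{\chi(t)}{t^3}\,dt .$$
Since $\sum_{n\ge1/t}n^{-2}\le2t$, we have $\sum_n\gamma_n\le2\int_0^\infty\chi(t)t^{-2}dt<\infty$. As $\chi$ is nondecreasing, $n^2\gamma_n\ge\chi(t)/(2t^2)$ for $t\ge1/n$. It follows that
$$\chi(t)\le2\gamma_n(1+n^2t^2)\qquad(t\ge0). \tag{5.2}$$

**Step 2: the operators.** Take $X,Y,u$ from Lemma 5.1, and let $N$ be an integer so large that $\chi(N^{-1/2})\le1$. By the spectral theorem, define
$$X_N=X\,\mathbf 1_{\{|X|\le N^{-1/2}\}},\qquad Y_N=Y\,\mathbf 1_{\{|Y|\le N^{-3/2}\}},$$
$$S=I-\chi(|X_N|)+iX_N,\qquad T=e^{iY_N}.$$
Then $T$ is unitary, and $S$ is normal with spectrum in $\Gamma_\psi$. Both tend to $I$ in norm as $N\to\infty$. If $\psi(t)=1-\sqrt{1-t^2}$, then $S$ is unitary.

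Equip the space with the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, which makes it isometric to real $\ell^2$. The complexification of $S$ is normal, and its spectrum consists of the spectrum of $S$ and its conjugate. The numerical range of a normal operator lies in the closed convex hull of its spectrum. Hence $W(S)\subset\Gamma_\psi$.

**Step 3: the errors.** The scheme is $x_{n+1}=U_nx_n$, where $\|U_n\|\le1$ and
$$U_n-I=b(S-I)+b(1-\lambda_n)S(T-I)+c(M_n-I). \tag{5.3}$$
Let $n\ge N$ and $u=u(n)$. The constants below do not depend on $n$, $N$, or $\{\lambda_n\}$. The spectral theorem gives
$$\|(X-X_N)u\|\le N^{1/2}\|X^2u\|,\qquad\|(Y-Y_N)u\|\le N^{3/2}\|Y^2u\| .$$
We combine these bounds with (5.2), Lemma 5.1(ii), and $|e^{ik\theta}-1-ik\theta|\le k^2\theta^2/2$. This yields
$$\begin{aligned}
\|(S-I-iX)u\|&\le2\gamma_n(1+n^2\|X^2u\|)+N^{1/2}\|X^2u\|\lesssim\gamma_n+N^{1/2}n^{-2},\\
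\|(T-I)u\|&\le\|Yu\|\lesssim n^{-2},\\
\|(M_n-I-\tfrac{in}{2}Y)u\|&\le\tfrac12n^2\|Y^2u\|+\tfrac12\|Yu\|+\tfrac12nN^{3/2}\|Y^2u\|\lesssim N^{1/2}n^{-2}.
\end{aligned}$$
Taylor's formula gives $\|u(n+1)-u(n)-u'(n)\|\lesssim n^{-2}$. By (5.3) and Lemma 5.1(i),
$$\sum_{n\ge N}\|U_nu(n)-u(n+1)\|\lesssim N^{-1/2}+\sum_{n\ge N}\gamma_n . \tag{5.4}$$
For $n<N$, (5.3) gives
$$\|U_n-I\|\le\|S-I\|+N\|Y_N\|\le\chi(N^{-1/2})+2N^{-1/2}. \tag{5.5}$$
Fix $N$, independently of $\{\lambda_n\}$, so large that the left-hand side of (5.4) is at most $1/4$ and the right-hand side of (5.5) is less than $1$.

**Step 4: the orbit.** The operators $U_1,\dots,U_{N-1}$ are invertible, so we can choose $x_1$ with $x_N=u(N)$. Since $\|U_n\|\le1$, (5.4) gives
$$\|x_n-u(n)\|\le\tfrac14\qquad(n\ge N).$$
In the real inner product, $\langle x_n,u(n)\rangle\ge3/4$. The numbers $\langle u(k),u(n)\rangle$ are positive, and they exceed $3/4$ for $n/2\le k\le n$. Hence
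$$\liminf_{n\to\infty}\langle\bar x_n,u(n)\rangle\ge\tfrac38-\tfrac14>0.$$
Since $u(n)\rightharpoonup0$, neither $\{x_n\}$ nor $\{\bar x_n\}$ has a strongly convergent subsequence. $\square$

**Remark 5.1.** For these operators and a fixed $\{\lambda_n\}$, the initial points giving strong convergence form a proper closed subspace. Strong convergence thus fails on a dense open set of initial points. If $\lambda_n\to1$, every orbit still converges weakly by Theorem 1.1.

Theorems 4.2 and 5.1, with $\lambda_n\equiv1$, give the following characterization.

**Corollary 5.1.** *Let $\psi$ be a gauge, and let $a,b,c>0$ have sum $1$. The following statements are equivalent:*

(i) $\int_0^1\psi(t)t^{-2}dt=\infty$;

(ii) *in every real Hilbert space, (1.3) converges strongly for all $x_1$, all linear nonexpansive $S$ with $W(S)\subset\Gamma_\psi$, and all odd nonexpansive $T$;*

(iii) *in $\ell^2$, (1.3) converges strongly for all $x_1$, all normal nonexpansive $S$ with $W(S)\subset\Gamma_\psi$, and all orthogonal $T$.*

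**Example 5.1.** Let $\psi(t)=t/\log^p(e/t)$ with $p>0$. The boundary of $\Gamma_\psi$ is tangent to the unit circle at $1$ for every $p$. The condition $W(S)\subset\Gamma_\psi$ guarantees strong convergence, in the sense of Corollary 5.1, exactly when $p\le1$.

## 6. APPLICATION TO A SPLIT FEASIBILITY PROBLEM

Let $H'$ be another real Hilbert space, and let $A:H\to H'$ be a nonzero bounded linear operator. Let $C=-C\subset H$ and $Q=-Q\subset H'$ be nonempty, closed, and convex. The split feasibility problem asks for a point of $C\cap A^{-1}Q$. As in [12], we use Byrne's operator [7]
$$S=P_C\big(I-\eta A^*(I-P_Q)A\big):C\to C,\qquad0<\eta\le2/\|A\|^2. \tag{6.1}$$
It is nonexpansive for this range of $\eta$ [12, Lemma 6.3]. It is odd because $P_C$ and $P_Q$ are odd.

**Lemma 6.1.** *The mapping (6.1) satisfies (3.5) with $K=2$, and $F(S)=C\cap A^{-1}Q$.*

*Proof.* The function $f(x)=\frac\eta2\|Ax-P_QAx\|^2$ is convex, even, and nonnegative, with $f(0)=0$. Its gradient is $g_x=\eta A^*(I-P_Q)Ax$. Convexity gives $f(y)\le\langle g_y,y\rangle$ and $\langle g_x,\pm y-x\rangle\le f(y)-f(x)$. Hence
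$$|\langle g_x,y\rangle|\le\langle g_x,x\rangle+\langle g_y,y\rangle . \tag{6.2}$$
Since $0\in Q$, we have $\|Ax-P_QAx\|^2\le\langle Ax-P_QAx,Ax\rangle$. Together with $\eta\|A\|^2\le2$, this implies $\|g_x\|^2\le2\langle g_x,x\rangle$.

Let $x,y\in C$ and $\nu=x-g_x-Sx$. The variational inequality for $P_C$, tested at $\pm y$, gives
$$|\langle\nu,y\rangle|\le\langle\nu,Sx\rangle . \tag{6.3}$$
Since $Bx=g_x+\nu$ and $\langle\nu,g_x+\nu\rangle\ge-\frac14\|g_x\|^2$, we obtain
$$q(x)=\langle g_x,x\rangle+\langle\nu,Sx\rangle+\langle\nu,g_x+\nu\rangle\ge\tfrac12\langle g_x,x\rangle+\langle\nu,Sx\rangle . \tag{6.4}$$
Both terms on the right are nonnegative. Adding (6.2) and (6.3), and using (6.4) at $x$ and at $y$, gives $|\langle Bx,y\rangle|\le2q(x)+2q(y)$.

If $Sx=x$, then $f(x)\le\langle g_x,x\rangle\le2q(x)=0$, so $Ax\in Q$. Conversely, if $x\in C$ and $Ax\in Q$, then $g_x=0$ and $Sx=x$. $\square$

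**Theorem 6.1.** *Let $C,Q,A,\eta$ be as above, and let $T:C\to C$ be odd and nonexpansive. Assume (1.2), and let $\{\lambda_n\}\subset[0,1]$. For every $x_1\in C$, the sequence*
$$z_n=\lambda_nx_n+(1-\lambda_n)Tx_n,$$
$$x_{n+1}=a_nx_n+b_nP_C\big(I-\eta A^*(I-P_Q)A\big)z_n+\frac{c_n}{n}\sum_{k=0}^{n-1}T^kx_n$$
*converges strongly to a point of $\Omega=C\cap A^{-1}Q\cap F(T)$. If $C,Q$ are closed subspaces and $T$ is linear, the limit is $P_\Omega x_1$.*

*Proof.* Combine Lemma 6.1, Theorem 4.1, and Remark 4.1. $\square$

**Remark 6.1.** Theorem 6.2 of [12] asserts weak convergence when $C,Q$ are closed subspaces, $T$ is orthogonal, and $\lambda_n\to1$. Theorem 6.1 shows that the same algorithm converges in norm to the solution nearest to $x_1$. It requires no closed range or commutativity assumption.

## 7. CONCLUDING REMARKS

A Mann term and a Cesàro term act on different time scales, and combining them can destroy strong convergence even for orthogonal transformations. For constant weights, (2.2) is the exact condition on the region $\Gamma_\psi$ that excludes this behavior. The split feasibility operator of symmetric sets is sectorial, so it is not affected.

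Three questions remain open here. We do not know whether (4.3) can be dropped from Theorem 4.2. Theorem 5.1 treats constant weights, and we have not shown that a counterexample exists for every weight sequence satisfying (1.2). Finally, our proofs use nonexpansiveness of $T$, so they do not cover all odd normally $N$-generalized hybrid mappings in the sense of [12].
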